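# Bipartite Ranking: Converting Pair-Scorers to Scorers Using Negative Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A pair-scorer judges two instances jointly, and its judgements may be cyclic. A scorer gives each instance a single number. Menon and Williamson (2016) showed that, for proper composite losses with the logit link, the best pair-scorer for a bipartite ranking problem is a difference of scores. They asked whether an arbitrary pair-scorer can be converted to a scorer for general losses, as it can for the AUC.

We show that examples from one class suffice. A one-pass rule turns any pair-scorer and $m$ independent negative examples into a scorer whose expected logistic risk is larger by at most $\log(m+1)/m$. This bound places no restriction on the instance space, the distributions or the pair-scorer, and it is optimal up to the logarithm. Among regular strictly proper composite losses whose link is a homeomorphism onto $\mathbb R$, a conversion with vanishing excess risk exists exactly when the link is a scaled logit. As a consequence, a learned scorer can compete in logistic risk with all linear scorers of norm at most $B$ on the unit ball of $\mathbb R^d$, at a rate nearly $d/n$ that is only logarithmic in $B$. Labels are necessary: on separable, roughly balanced problems, the best label-free conversion turns risk $\epsilon$ into $\Theta(\epsilon^{2/3})$ for the logistic loss and $\Theta(1/\log^2(1/\epsilon))$ for the exponential loss.

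**Keywords:** bipartite ranking, pair-scorers, proper losses, reductions, mixability

## 1. The Conversion Problem

In bipartite ranking one seeks a scorer that places positive instances above negative ones. Its risk is a classification risk over pairs, so it is tempting to train any binary predictor on pairs. The result is a pair-scorer, which generally does not come from a scorer. One must then convert it, and the conversion may increase the risk.

For the 0-1 loss this step is understood. Sorting by number of wins at most doubles the regret (Balcan et al., 2008), and randomised QuickSort preserves it (Ailon and Mohri, 2008). Both methods return only an order. Losses such as the logistic also depend on the sizes of the score differences.

Menon and Williamson (2016, Proposition 44) identified the strictly proper composite losses whose *Bayes-optimal* pair-scorer is a difference of scores. That result says nothing about imperfect pair-scorers, whose conversion they left open (their §13). We show that their condition has a much stronger consequence: *every* pair-scorer is matched by a scorer, up to an arbitrarily small excess risk, and this scorer can be computed without seeing a positive example.

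For the logistic loss the rule is short. Let $T(x,z)$ be the probability with which the pair-scorer prefers $x$ to $z$. Give each instance wealth $u_1(x)=1$. When the negative example $Z_t$ arrives, let $x$ pool its wealth with that of $Z_t$ and keep the share assigned by $T$:

$$u_{t+1}(x)=T(x,Z_t)\,\big(u_t(x)+u_t(Z_t)\big). \tag{1}$$

The score of $x$ is its average log-wealth.

Table 1 lists the resulting guarantees. Our contributions are as follows.

- When the negative distribution is known and finitely supported, we show that a spectral method never increases the logistic risk (§3.1). Fitting a Bradley–Terry model by maximum likelihood can increase the regret polynomially (§3.2).
- We analyse the pooling rule for all mixable losses with the logit link (§4.1), treat the exponential loss (§4.2), and characterise the links that permit conversion (§4.3). The rule extends to predictors on lists (§4.4).
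- We derive fast agnostic rates for learning scorers (§5).
- We prove a lower bound in the number of examples (§6.1), and determine the best label-free rate on separable, roughly balanced problems (§6.2).

| Loss (logit link) | Information used | Risk of the scorer, given pair-scorer risk $\epsilon$ | Reference |
|---|---|---|---|
| Logistic | Known, finitely supported $Q$ | $\le\epsilon$ | §3.1 |
| $\gamma$-mixable | $m$ negatives | $\le\epsilon+\log(m+1)/(\gamma m)$ | §4.1 |
| Exponential | $m$ negatives | $\le\epsilon+1/(m+1)$ | §4.2 |
| Regular proper | $m$ negatives | $\le\epsilon+o(1)$ | §4.3 |
| Logistic | No labels | $\Theta(\epsilon^{2/3})$ | §6.2 |
| Exponential | No labels | $\Theta(1/\log^2(1/\epsilon))$ | §6.2 |

*Table 1: Guarantees in expectation. The last two rows are minimax rates over separable, roughly balanced problems.*

## 2. Preliminary Definitions and Notation

Logarithms are natural, $\sigma(v)=1/(1+e^{-v})$, and all functions are assumed measurable. We write $a\asymp b$ if $a/b$ lies between two positive constants.

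### 2.1 Scorers, Pair-Scorers and Risks

Let $P$ and $Q$ be the distributions of positive and negative instances on a space $\mathcal X$. With base rate $\pi$, the marginal is $M=\pi P+(1-\pi)Q$.

A *scorer* is a function $s:\mathcal X\to\mathbb R$. A *pair-scorer* is a function $h:\mathcal X^2\to\mathbb R$, and it is *anti-symmetric* if $h(x,z)=-h(z,x)$. We identify $s$ with the pair-scorer $s(x)-s(z)$.

A loss consists of two functions $\ell_1,\ell_{-1}:\mathbb R\to[0,\infty)$. Put

$$\phi(v)=\tfrac12\big(\ell_1(v)+\ell_{-1}(-v)\big),\qquad c_h(x,z)=\tfrac12\big(\ell_1(h(x,z))+\ell_{-1}(h(z,x))\big).$$

Thus $c_h(x,z)$ is the loss on a positive $x$ and a negative $z$ presented in random order, and $c_s(x,z)=\phi(s(x)-s(z))$. The *instance risk* and the *risk* are

$$A_h(x)=\mathbb E_{Z\sim Q}\,c_h(x,Z),\qquad \mathbb L(h)=\mathbb E_{X\sim P}\,A_h(X).$$

For pair-scorers, $\mathbb L$ is the pairwise ranking risk of Menon and Williamson (2016, §4). For scorers it is their bipartite risk, which is one minus the $\ell$-AUC. The *regret* is the excess of $\mathbb L$ over its infimum over pair-scorers.

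**Definition 1** A *conversion from $m$ negatives* is a possibly randomised rule that receives $h$ and independent draws $Z_1,\dots,Z_m\sim Q$, and returns a scorer $s$. Its *price* is the supremum of $\mathbb E\,\mathbb L(s)-\mathbb L(h)$ over all $\mathcal X,P,Q$ and all $h$ of finite risk. A *label-free conversion* receives only $h$ and $M$.

Positive examples serve equally well: apply the conversion to $(x,z)\mapsto h(z,x)$ with the classes exchanged, and negate its output.

### 2.2 Proper Composite and Mixable Losses

A *link* is a homeomorphism $\Psi:(0,1)\to\mathbb R$. A loss is *(strictly) proper composite* with link $\Psi$ if

$$L(p,v)=p\,\ell_1(v)+(1-p)\,\ell_{-1}(v)$$

is (uniquely) minimised at $v=\Psi(p)$. We use two standard consequences (Reid and Williamson, 2010). First, $\ell_1\circ\Psi$ is non-increasing and $\ell_{-1}\circ\Psi$ is non-decreasing. Second, $L(p,v)$ does not decrease as $v$ moves away from $\Psi(p)$.

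The loss is *regular* if $\ell_1(\Psi(p))$ and $\ell_{-1}(\Psi(1-p))$ tend to zero as $p\to1$ and are $o(1/p)$ as $p\to0$. For the logit link $\Psi=\sigma^{-1}$, regularity gives

$$\lim_{v\to\infty}\phi(v)=0,\qquad \lim_{v\to-\infty}e^v\phi(v)=0.$$

A scaled logit link reduces to the logit link by rescaling scores. The logistic loss $\ell_y(v)=\log(1+e^{-yv})$, the Brier loss $\sigma(-yv)^2$ and the exponential loss $e^{-yv/2}$ are all regular and have the logit link.

**Definition 2** A proper composite loss with the logit link is *$\gamma$-mixable* if, for all $v,w\in\mathbb R$,

$$\sigma(v)\,e^{\gamma(\ell_1(v)-\ell_1(w))}+\sigma(-v)\,e^{\gamma(\ell_{-1}(v)-\ell_{-1}(w))}\le1. \tag{2}$$

This is the form that mixability (Vovk, 1990) takes for proper losses; see van Erven et al. (2015). The logistic loss satisfies (2) with equality for $\gamma=1$. The Brier loss satisfies it for $\gamma=2$. To see this, apply Hoeffding's lemma to

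$$(Y-p)^2-(Y-q)^2=2(q-p)(Y-p)-(q-p)^2,\qquad Y\sim\mathrm{Ber}(p).$$

## 3. Conversion with a Known Negative Distribution

In this section the loss is logistic, so $\phi=-\log\sigma$, and $h$ is anti-symmetric. For the risk $\mathbb L$ this is no restriction: by convexity, replacing $h(x,z)$ by $(h(x,z)-h(z,x))/2$ cannot increase $c_h$. Write $T=\sigma\circ h$.

### 3.1 Warm-up: An Exact Conversion

**Proposition 3** Let $\nu$ be a finitely supported distribution on $\mathcal X$. There is a function $u:\mathcal X\to(0,\infty)$ with

$$u(x)\,\mathbb E_{Z\sim\nu}T(Z,x)=\mathbb E_{Z\sim\nu}\big[T(x,Z)u(Z)\big]. \tag{3}$$

For every $x\in\mathcal X$, the scorer $s=\log u$ satisfies

$$\mathbb E_{Z\sim\nu}\,\phi(s(x)-s(Z))\le\mathbb E_{Z\sim\nu}\,\phi(h(x,Z)).$$

In particular, if $\nu=Q$ then $\mathbb L(s)\le\mathbb L(h)$ for every $P$.

**Proof** Consider the Markov chain on the support of $\nu$ that jumps from $z$ to $z'$ at rate $\nu(z')T(z',z)$. It is irreducible. Write its stationary distribution as $\nu(z)u(z)$. The balance equations are (3) on the support, and elsewhere we take (3) as the definition of $u$. Then

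$$\mathbb E\,\frac{T(x,Z)}{\sigma(s(x)-s(Z))}=\mathbb E\,T(x,Z)+\frac{\mathbb E[T(x,Z)u(Z)]}{u(x)}=\mathbb E\big[T(x,Z)+T(Z,x)\big]=1.$$

By Jensen's inequality, the logarithm of this ratio has non-positive mean. That logarithm is $\phi(s(x)-s(Z))-\phi(h(x,Z))$. ∎

Because the guarantee holds for each instance, it also covers the risks for ranking the best in Menon and Williamson (2016, §9.2). For non-decreasing $g$, these are

$$\mathrm{Push}(h)=\mathbb E_{Z\sim Q}\,g\big(\mathbb E_{X\sim P}\,\phi(h(X,Z))\big),\qquad \mathrm{RevPush}(h)=\mathbb E_{X\sim P}\,g\big(\mathbb E_{Z\sim M}\,\phi(h(X,Z))\big).$$

**Corollary 4** Let $\mathcal X$ be finite. One scorer, computed from $h$ and $M$, has $\mathrm{RevPush}(s)\le\mathrm{RevPush}(h)$ for all $P$ and $g$. One scorer, computed from $h$ and $P$, has $\mathrm{Push}(s)\le\mathrm{Push}(h)$ for all $Q$ and $g$.

**Proof** For the first claim take $\nu=M$. For the second, apply Proposition 3 to $-h$ with $\nu=P$ and negate the result. ∎

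### 3.2 Maximum Likelihood Is Not Lossless

A more familiar conversion fits a Bradley–Terry model to $T$ by minimising

$$\mathbb E_{Z,Z'\sim Q}\,\mathrm{KL}\big(T(Z,Z')\,\|\,\sigma(s(Z)-s(Z'))\big),$$

where KL is the divergence between Bernoulli distributions.

**Proposition 5** For every small $\delta>0$ there is a problem on three instances where $h$ has regret $O(\delta^3)$ and the fitted scorer has regret $\Omega(\delta^2)$.

**Proof** Let $\mathcal X=\{0,1,2\}$, $Q\propto(1,\delta,1)$, $P\propto(\delta^2,\delta^2,1)$, $f=\log(P/Q)$ and $a=\log(1/\delta)$. The regret of an anti-symmetric $g$ is

$$\sum_{i>j}(P_iQ_j+P_jQ_i)\,\mathrm{KL}\big(\sigma(f_i-f_j)\,\|\,\sigma(g(i,j))\big).$$

For $t\ge1$ and $|r|\le1$, we have $\sigma'(t+r)\asymp e^{-t}$, and hence $\mathrm{KL}(\sigma(t)\|\sigma(t+r))\asymp e^{-t}r^2$.

Set $h(2,1)=a$, $h(2,0)=2a$ and $h(1,0)=a+1$. Only the last value differs from $f_i-f_j$, so $h$ has regret $\asymp\delta^3$.

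Let $r_{ij}=s(i)-s(j)-h(i,j)$ for the fitted scorer, and put

$$J_{ij}=Q_iQ_j\big(\sigma(h(i,j)+r_{ij})-\sigma(h(i,j))\big).$$

Stationarity gives $J_{21}=J_{10}=-J_{20}$. So $r_{21},r_{10},-r_{20}$ have a common sign. They sum to $-1$, so each lies in $[-1,0]$. It follows that $|J_{ij}|\asymp\delta^2|r_{ij}|$ for all three pairs, and therefore $|r_{21}|\asymp1$. The pair $(2,1)$ alone contributes $\asymp\delta^2$ to the regret. ∎

### 3.3 Relation to Existing Work

Equation 3 defines the fair scores of Daniels (1969), later analysed as Rank Centrality (Negahban et al., 2017); see also Maystre and Grossglauser (2015). The statistical analyses in these works concern estimation in a Bradley–Terry or Luce model. To our knowledge, the risk inequality for arbitrary $T$ is new.

## 4. Conversion from a Sample of Negatives

We now allow arbitrary $Q$, known only through a sample. Neither the loss nor the pair-scorer needs any symmetry.

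### 4.1 Mixable Losses

For a scorer $s$ and a pair-scorer $h$, write

$$K(x,z)=\phi(s(x)-s(z))-c_h(x,z),\qquad u=e^s.$$

Thus $K$ is the amount by which $s$ falls behind $h$ when $x$ is positive and $z$ is negative.

**Lemma 6** For a proper composite loss with the logit link,

$$u(x)K(x,z)+u(z)K(z,x)\le0. \tag{4}$$

If the loss is $\gamma$-mixable, then also

$$u(x)e^{\gamma K(x,z)}+u(z)e^{\gamma K(z,x)}\le u(x)+u(z). \tag{5}$$

**Proof** Let $v=s(x)-s(z)$ and $p=\sigma(v)=u(x)/(u(x)+u(z))$. Put

$$a_y=\ell_y(v)-\ell_y(h(x,z)),\qquad b_y=\ell_y(-v)-\ell_y(h(z,x)).$$

Then $K(x,z)=(a_1+b_{-1})/2$ and $K(z,x)=(a_{-1}+b_1)/2$.

Properness at $p$ and at $1-p$ gives $pa_1+(1-p)a_{-1}\le0$ and $(1-p)b_1+pb_{-1}\le0$. Their sum yields (4).

By convexity of the exponential, $pe^{\gamma K(x,z)}+(1-p)e^{\gamma K(z,x)}$ is at most

$$\tfrac12\big(pe^{\gamma a_1}+(1-p)e^{\gamma a_{-1}}\big)+\tfrac12\big((1-p)e^{\gamma b_1}+pe^{\gamma b_{-1}}\big).$$

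Each bracket is at most one by (2), which yields (5). ∎

The *pooling rule* raises each score in proportion to its shortfall on the latest negative. For later use, we let the pair-scorer change with time:

$$s_1\equiv0,\qquad s_{t+1}(x)=s_t(x)+\gamma K_t(x,Z_t), \tag{6}$$

where $K_t$ is formed from $s_t$ and $h_t$. For the logistic loss and anti-symmetric $h_t$, this is (1).

**Theorem 7** Let the loss be $\gamma$-mixable with the logit link. Let $(\mathcal F_t)$ be a filtration such that $h_t$ and $Z_1,\dots,Z_{t-1}$ are $\mathcal F_t$-measurable, and $Z_t\sim Q$ is independent of $\mathcal F_t$. Then for every $x\in\mathcal X$,

$$\sum_{t=1}^m\mathbb E\,A_{s_t}(x)\le\sum_{t=1}^m\mathbb E\,A_{h_t}(x)+\frac{\log(m+1)}{\gamma}.$$

**Proof** Let $u_t=e^{s_t}$, and let $Z'\sim Q$ be independent of everything else.

We first show that the mean wealth of a negative does not grow. Given $\mathcal F_t$, the pair $(Z',Z_t)$ is exchangeable. Hence, by (5),

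$$\mathbb E\,u_{t+1}(Z')=\tfrac12\,\mathbb E\Big[u_t(Z')e^{\gamma K_t(Z',Z_t)}+u_t(Z_t)e^{\gamma K_t(Z_t,Z')}\Big]\le\mathbb E\,u_t(Z').$$

Therefore $\mathbb E\,u_t(Z_t)=\mathbb E\,u_t(Z')\le1$ for all $t$.

Now fix any $x$, whether or not it is typical of $Q$. Dropping the second term on the left of (5) gives $u_{t+1}(x)\le u_t(x)+u_t(Z_t)$. Consequently,

$$\mathbb E\,u_{m+1}(x)\le m+1.$$

Finally, (6) telescopes:

$$\sum_{t=1}^m\phi\big(s_t(x)-s_t(Z_t)\big)=\sum_{t=1}^mc_{h_t}(x,Z_t)+\frac1\gamma\log u_{m+1}(x).$$

Apply $\log u\le\log(m+1)+u/(m+1)-1$ and take expectations. Since $Z_t$ is independent of $\mathcal F_t$, the two sums become those in the statement. ∎

**Corollary 8** For a $\gamma$-mixable loss with the logit link, run (6) with $h_t=h$ and return $s_t$ for a uniformly random $t\le m$. This conversion has price at most $\log(m+1)/(\gamma m)$. If $\phi$ is convex, the same holds for $\bar s=\frac1m\sum_{t\le m}s_t$.

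**Proof** Integrate Theorem 7 over $x\sim P$. For $\bar s$, use Jensen's inequality. ∎

Computing the numbers $s_t(Z_t)$ takes $O(m^2)$ evaluations of $h$. After that, scoring a new instance takes $O(m)$ evaluations.

### 4.2 The Exponential Loss

The exponential loss is not mixable, but it has a closed-form conversion.

**Proposition 9** For the exponential loss, the conversion

$$s(x)=-2\log\Big(1+\sum_{j=1}^mc_h(x,Z_j)\Big)$$

has price at most $1/(m+1)$.

**Proof** By the AM–GM inequality, $c_h(x,z)c_h(z,x)\ge1$. Let $Z_0\sim Q$ be a fresh negative. For $0\le i\le m$ put

$$y_i=\Big(1+\sum_{j\ne i}c_h(Z_i,Z_j)\Big)^{-1}.$$

Then

$$\sum_iy_i=\sum_iy_i^2+\sum_{i<j}\big(y_i^2c_h(Z_i,Z_j)+y_j^2c_h(Z_j,Z_i)\big)\ge\Big(\sum_iy_i\Big)^2,$$

so $\sum_iy_i\le1$. Moreover, $\phi(s(x)-s(Z_0))\le y_0W$, where $W=1+\sum_{j=0}^mc_h(x,Z_j)$. As $W$ is symmetric in $Z_0,\dots,Z_m$, exchangeability gives

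$$\mathbb E\,A_s(x)\le\frac{\mathbb E\big[W\sum_iy_i\big]}{m+1}\le A_h(x)+\frac1{m+1}.\qquad∎$$

### 4.3 Characterisation of Convertible Losses

Mixability affects the rate. Whether conversion is possible at all depends only on the link.

**Theorem 10** A regular strictly proper composite loss has conversions from $m$ negatives with price at most $o(1)$, as $m\to\infty$, if and only if its link is a scaled logit. The "if" direction does not require strictness.

**Proof** ($\Leftarrow$) Assume the logit link. Fix $L,\tau>0$, put $b=\phi(-L)$, and fix $B\ge b$.

Clip $h$ to $[-L,L]$. By monotonicity of the partial losses, this increases $c_h$ by at most $\phi(L)$ and ensures $c_h\le b$. Form $K_t$ from the clipped pair-scorer, and set

$$\tilde K_t=\min(K_t,B)\in[-b,B],\qquad\gamma=\tau/m,\qquad\beta=\gamma^2B^2/2.$$

Run the modified rule

$$u_1\equiv1,\qquad u_{t+1}(x)=u_t(x)\,e^{\gamma\tilde K_t(x,Z_t)-\beta}+\frac1m,\qquad s_t=\log u_t,$$

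and return a uniformly random $s_t$ with $t\le m$.

Inequality (4) remains true for $\tilde K_t$. Hoeffding's lemma therefore gives

$$u_t(x)e^{\gamma\tilde K_t(x,z)-\beta}+u_t(z)e^{\gamma\tilde K_t(z,x)-\beta}\le u_t(x)+u_t(z). \tag{7}$$

Let $r=\gamma b+\beta$ and $\Lambda=1+mr$. Each exponential in (7) is at least $e^{-r}\ge1-r$. We obtain three bounds.

- By induction $u_t\ge1/\Lambda$, since $e^{-r}/\Lambda+1/m\ge1/\Lambda$.
- By (7) and the exchangeability argument of Theorem 7, $\mathbb E\,u_t(Z_t)\le1+(t-1)/m\le2$.
- By (7), $u_{t+1}(x)\le u_t(x)+r\,u_t(Z_t)+1/m$. Hence $\mathbb E\,u_{m+1}(x)\le2\Lambda$.

Since $\log u_{m+1}(x)\ge\sum_t(\gamma\tilde K_t(x,Z_t)-\beta)$, the third bound gives

$$\frac1m\sum_t\mathbb E\,\tilde K_t(x,Z_t)\le\frac{\log(2\Lambda)}\tau+\frac{\tau B^2}{2m}.$$

It remains to undo the truncation. Let $\omega(B)=\sup\{e^v\phi(v):\phi(v)>B\}$, with value zero if the set is empty. Regularity gives $\omega(B)\to0$ as $B\to\infty$. By the first two bounds,

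$$\mathbb E\,(K_t-\tilde K_t)(x,Z_t)\le\omega(B)\,\mathbb E\,\frac{u_t(Z_t)}{u_t(x)}\le2\Lambda\,\omega(B).$$

The price is therefore at most

$$\phi(L)+\frac{\log(2\Lambda)}\tau+2\Lambda\,\omega(B)+\frac{\tau B^2}{2m}. \tag{8}$$

If $m\ge\tau^2B^2/2$, then $\Lambda\le2+\tau b$. So (8) becomes arbitrarily small on choosing $L$, $\tau$, $B$ and $m$ large, in that order.

($\Rightarrow$) Let $G=\Psi\circ\sigma$. If $G$ is additive then, being continuous, it is linear, and $\Psi$ is a scaled logit.

Otherwise choose $a,a'$ with $\kappa=|G(a+a')-G(a)-G(a')|>0$. Take fully supported $P,Q$ on $\{0,1,2\}$ such that $f=\log(P/Q)$ has $f_2-f_1=a$ and $f_1-f_0=a'$. Given the ordered pair $(i,j)$, the first instance is the positive one with probability $\sigma(f_i-f_j)$. Thus $h(i,j)=G(f_i-f_j)$ minimises every conditional risk.

Any scorer differs from $h$ by at least $\kappa/3$ on one of $(2,1)$, $(1,0)$ and $(2,0)$. By strict properness and monotonicity of the conditional risk, its risk exceeds $\mathbb L(h)$ by a fixed positive amount. ∎

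For a bounded regular loss, take $B=\sup\phi$, $\tau=\sqrt{m\log m}$ and $L$ large in (8). The price is then $O(\sqrt{\log m/m})$.

### 4.4 Extension to Lists

Suppose one positive is hidden among $k$ independent negatives. A *list-scorer* assigns the candidate $x$ a probability $T(x\mid z_1,\dots,z_k)>0$. We require symmetry in the $z_j$, and that the $k+1$ probabilities assigned within any list sum to one. A scorer induces the softmax list-scorer

$$T_s(x\mid z_1,\dots,z_k)=\frac{e^{s(x)}}{e^{s(x)}+\sum_je^{s(z_j)}}.$$

The risk $\mathbb L_k(T)=-\mathbb E\log T(X\mid Z_1,\dots,Z_k)$ is the usual contrastive risk (van den Oord et al., 2018).

**Proposition 11** From any list-scorer $T$ and $km$ independent negatives, one can compute a scorer $\bar s$ with

$$\mathbb E\,\mathbb L_k(T_{\bar s})\le\mathbb L_k(T)+\frac{\log(1+km)}m\qquad\text{for every }P.$$

**Proof** Split the negatives into $m$ groups $\mathbf Z_t=(Z_{t,1},\dots,Z_{t,k})$. Let $u_1\equiv1$, $s_t=\log u_t$, and

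$$u_{t+1}(x)=T(x\mid\mathbf Z_t)\Big(u_t(x)+\sum_ju_t(Z_{t,j})\Big).$$

For a fresh $Z'\sim Q$, the $k+1$ variables $(Z',\mathbf Z_t)$ are exchangeable given the past, and their shares sum to one. Hence $\mathbb E\,u_{t+1}(Z')=\mathbb E\,u_t(Z')=1$, and so $\mathbb E\,u_{m+1}(x)\le1+km$. Also,

$$\sum_{t=1}^m\log\frac{T(x\mid\mathbf Z_t)}{T_{s_t}(x\mid\mathbf Z_t)}=\log u_{m+1}(x).$$

Conclude as in Theorem 7 and Corollary 8, using convexity of $-\log T_s$ in $s$. ∎

### 4.5 Relation to Existing Work

The obstruction in Theorem 10 is the functional equation of Menon and Williamson (2016, Proposition 44). The new direction is sufficiency.

The exponential potential comes from the aggregating algorithm (Vovk, 1990), and averaging the iterates is the device behind mirror averaging (Juditsky et al., 2008). In our argument the instances play the part of the experts. The usual analysis would pay the logarithm of their number. We avoid that term because an instance can gain no more than the wealth of the negative it meets. The update also resembles the rating rule of Elo (1978), with a difference of losses in place of a difference of winning probabilities.

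## 5. Fast Rates for Learning Scorers

Theorem 7 preserves the risk with factor one, so it applies under misspecification. We use it to learn a scorer from $n$ independent pairs $(X_t,Z_t)\sim P\times Q$. The loss in this section is logistic.

### 5.1 An Oracle Inequality

**Proposition 12** Let $\Pi$ be a prior on a class of anti-symmetric pair-scorers. There is a learning rule that returns a scorer $\bar s$ such that, for all $P,Q$ and every distribution $\rho$ on the class,

$$\mathbb E\,\mathbb L(\bar s)\le\int\mathbb L(h)\,d\rho(h)+\frac{\mathrm{KL}(\rho\|\Pi)+\log(n+1)}n.$$

**Proof** Let $d\Pi_t(h)\propto\prod_{i<t}\sigma(h(X_i,Z_i))\,d\Pi(h)$. Define the anti-symmetric pair-scorer $h_t$ by

$$\sigma(h_t(x,z))=\int\sigma(h(x,z))\,d\Pi_t(h).$$

The chain rule and Jensen's inequality give

$$\sum_t\phi(h_t(X_t,Z_t))=-\log\int\prod_t\sigma(h(X_t,Z_t))\,d\Pi\le\int\sum_t\phi(h(X_t,Z_t))\,d\rho+\mathrm{KL}(\rho\|\Pi).$$

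Taking expectations, $\sum_t\mathbb E\,\mathbb L(h_t)\le n\int\mathbb L\,d\rho+\mathrm{KL}(\rho\|\Pi)$.

Run (6) with these $h_t$ and the same $Z_t$. Theorem 7 applies, because $h_t$ depends only on earlier pairs. Integrate it over $P$ and average the scorers. ∎

For a class of $N$ scorers, the excess risk is thus at most $(\log N+\log(n+1))/n$, with no bound on the scores.

**Corollary 13** Let $\mathcal X$ be the unit ball of $\mathbb R^d$ and let $B>0$. There is a learning rule that returns a (generally nonlinear) scorer with

$$\mathbb E\,\mathbb L(\bar s)\le\min_{\|w\|\le B}\mathbb L(\langle w,\cdot\rangle)+\frac{d\log(1+Bn)+\log(n+1)+4}n\qquad\text{for all }P,Q.$$

**Proof** Let $\Pi$ be uniform on the ball $W$ of radius $B$. Let $w^*$ be a minimiser and $\theta=1/(1+Bn)$. Take $\rho$ uniform on $(1-\theta)w^*+\theta W$, so that $\mathrm{KL}(\rho\|\Pi)=d\log(1/\theta)$. The risk is 2-Lipschitz in $w$, and $\|w-w^*\|\le2\theta B\le2/n$ on the support of $\rho$. ∎

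### 5.2 Relation to Existing Work

Fast rates for ranking were obtained by Clémençon et al. (2008) and Rejchel (2012) under variance or boundedness conditions. Mixture predictors attain logarithmic dependence on $B$ in logistic regression (Kakade and Ng, 2004; Foster et al., 2018). Applied to pairs, however, they return a pair-scorer. The conversion is what produces a scorer here.

If $Q$ is a point mass at the origin, the bipartite risk of a linear scorer is a general logistic regression risk. The lower bounds of Hazan et al. (2014) then rule out such a rate for learners restricted to the linear class.

## 6. Limits of Conversion

### 6.1 The Number of Negatives

**Proposition 14** For the logistic loss, every conversion from $m$ negatives has price at least $c/m$, where $c>0$ is absolute. Three instances suffice.

**Proof** Let $q=1/(250m)$ and $\mathcal X=\{0,1,2\}$. Consider two problems:

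$$P_1=\tfrac12(\delta_0+\delta_1),\quad Q_1=(1-q)\delta_0+q\delta_1;\qquad P_2=\tfrac12(\delta_1+\delta_2),\quad Q_2=(1-q)\delta_0+q\delta_2.$$

An anti-symmetric pair-scorer with values $t_{ij}$ has risks given by

$$2\mathbb L_1=\log2+q\phi(-t_{10})+(1-q)\phi(t_{10}),$$

$$2\mathbb L_2=q\log2+(1-q)\phi(t_{10})+(1-q)\phi(t_{20})+q\phi(t_{12}).$$

The function $W(t)=q\phi(-t)+2(1-q)\phi(t)$ is minimised at $t^*=\log(2(1-q)/q)$, and $W'(t)=q\sigma(t)(1-e^{t^*-t})$. Choose $h$ with $t_{10}=t^*$ and $t_{20}=t_{12}=L$, where $\phi(L)\le q/60$.

A scorer has $t_{10}=t_{12}+t_{20}$, so at least one of the following holds:

- $t_{12}\le0$, and then $q\phi(t_{12})\ge q\log2$;
- $t_{20}\le t^*+2$, and then $(1-q)\phi(t_{20})\ge q/(4e^2)$;
- $t_{10}\ge t^*+2$, and then $W(t_{10})-W(t^*)\ge q/4$.

Each bound exceeds $q/30$. Hence, for every scorer, the two excess risks over $h$ sum to at least $q/120$.

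Each excess risk separately is at least $-q/2$. In the first problem, the optimal $t_{10}$ is $t^*-\log2$, and $2\mathbb L_1$ has derivative at most $q$. In the second, $2\mathbb L_2(h)-q\log2\le q/2+q/60$.

In both problems, all sampled negatives equal $0$ with probability $(1-q)^m\ge1-mq$. On that event the output has the same distribution. The two expected excess risks therefore sum to at least

$$(1-mq)\,q/120-mq^2\ge q/250.\qquad∎$$

### 6.2 Conversion Without Labels

The conversions for the AUC use no labels. We show that this feature does not extend to the logistic or exponential loss, even if a constant factor is allowed.

Call a problem *separable and balanced* if $\mathcal X$ is finite, $M$ is uniform, the labels are deterministic and $\pi\in[1/5,4/5]$. For the losses below, risk and regret coincide on such problems.

**Theorem 15** Let $\ell_y(v)=\phi(yv)$, where $\phi$ is continuous, positive and non-increasing, with $\int_0^\infty r\phi(r)\,dr<\infty$. For small $\epsilon>0$, let $\lambda\ge1$ solve

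$$\epsilon\,\lambda^2\phi(-\lambda)=1.$$

Consider separable and balanced problems, and anti-symmetric $h$ with $\mathbb L(h)\le\epsilon$. The smallest worst-case value of $\mathbb E\,\mathbb L(s)$ attainable by a label-free conversion that is given $\epsilon$ is $\Theta(\lambda^{-2})$. The constants depend only on $\phi$.

This rate is $\Theta(\epsilon^{2/3})$ for the logistic loss and $\Theta(1/\log^2(1/\epsilon))$ for the exponential loss. It is $\Theta(\epsilon)$ exactly when $\phi$ is bounded.

**Proof** *Upper bound.* Let $N=|\mathcal X|$. Form a tournament from the sign of $h$, breaking ties arbitrarily. A wrongly oriented positive–negative pair costs $h$ at least $\phi(0)$.

Ailon and Mohri (2008) show that, for any tournament and any binary labelling, the expected number of positive–negative pairs inverted by randomised QuickSort equals the number inverted by the tournament. So if QuickSort makes $IN^2$ inversions, then $\mathbb E\,I\le\epsilon/\phi(0)$.

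Give the instance in position $i$ from the bottom the score $\lambda i/N$. The inverted pairs cost at most $IN^2\phi(-\lambda)$ in total. By Lemma 16 in the appendix, at most $N^2(16r^2/\lambda^2+2I)$ positive–negative pairs have scores within $r$ of each other. Integrating against $-d\phi(r)$, the correctly ordered pairs cost at most

$$N^2\Big(2I\phi(0)+\frac{32}{\lambda^2}\int_0^\infty r\phi(r)\,dr\Big).$$

There are at least $4N^2/25$ positive–negative pairs. Hence $\mathbb E\,\mathbb L(s)=O(\epsilon\phi(-\lambda)+\lambda^{-2})=O(\lambda^{-2})$.

*Lower bound.* Let $N$ be a large multiple of 8. Let $\mathcal X$ consist of a chain $\{1,\dots,N\}$ and a further set $S$ of $\lfloor c\epsilon N\rfloor$ instances. Set $h(i,j)=L\,\mathrm{sign}(i-j)$ on the chain, and $h=0$ on pairs that meet $S$.

Draw $\theta$ uniformly from $\{N/4+1,\dots,3N/4\}$, and label $i$ positive when $i>\theta$. Give all of $S$ one independent, uniformly random label. For $c$ small and $L$ large, every resulting problem is separable and balanced, with $\mathbb L(h)\le\epsilon$. The conversion receives the same input in all of them. It therefore suffices to show that each fixed scorer has expected total loss $\Omega(N^2/\lambda^2)$ over positive–negative pairs.

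Let $C=\{3N/8+1,\dots,5N/8\}$. Each $i\in C$ has either label with probability at least $1/4$. There are two cases.

First suppose that, for every $z\in S$, at least half of the $i\in C$ have $|s(i)-s(z)|>\lambda$. Each such pair has expected loss at least $\phi(-\lambda)/8$. The total is $\Omega(\epsilon N^2\phi(-\lambda))=\Omega(N^2/\lambda^2)$.

Otherwise, at least $N/8$ members of $C$ have scores in an interval of length $2\lambda$. Cut this interval into at most $3\lambda$ pieces of length at most one, and let piece $b$ contain $n_b$ of these members. If $i>j$ lie in the same piece, then $i$ is positive and $j$ negative with probability $2(i-j)/N$, and the loss is then at least $\phi(1)$. Within piece $b$, the differences $i-j$ sum to at least $(n_b^3-n_b)/6$. By convexity, $\sum_b(n_b^3-n_b)=\Omega(N^3/\lambda^2)$ for large $N$. The total is again $\Omega(N^2/\lambda^2)$. ∎

Unlabelled data do suffice when positives are rare. Take the logistic loss and an anti-symmetric $h$ with $|h|\le L$, and run Corollary 8 on draws from $M$ in place of $Q$. On two independent positives, $h$ has mean loss at most $\log2+L/2$, and every scorer has mean loss at least $\log2$. Expanding $M=\pi P+(1-\pi)Q$ gives

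$$\mathbb E\,\mathbb L(\bar s)\le\mathbb L(h)+\frac1{1-\pi}\Big(\frac{\pi L}2+\frac{\log(m+1)}m\Big).$$

## 7. Conclusion and Future Work

For regular strictly proper composite losses, the condition that makes the optimal pair-scorer a difference of scores also makes every pair-scorer convertible from examples of one class. For the logistic loss, the conversion is the pooling rule (1), and its price is optimal up to a logarithm. Three questions remain open.

- **The logarithm.** The best price for the logistic loss lies between $c/m$ and $\log(m+1)/m$.
- **Noisy problems without labels.** Theorem 15 implies that no label-free conversion can guarantee logistic regret $o(\epsilon^{2/3})$. We prove a matching upper bound only for separable and balanced problems.
- **Cost of scoring.** Our scorers compare a new instance with $m$ stored negatives. We do not know whether far fewer adaptive comparisons would suffice.

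## Appendix A. A Counting Lemma

**Lemma 16** Suppose an ordering of $N$ labelled instances has $IN^2$ inverted positive–negative pairs. For every integer $w\ge1$, at most $16w^2+2IN^2$ positive–negative pairs have positions within $w$ of each other.

**Proof** Partition the positions into consecutive windows in two ways, cutting after the even multiples of $w$ or after the odd multiples. Any two positions within distance $w$ share a window in at least one partition.

Fix a partition. Let window $b$ contain $p_b$ positives and $n_b$ negatives, so that $p_b+n_b\le2w$. Put $a_b=\min(p_b,n_b)$ and $A=\sum_ba_b$. Counting inversions between windows gives

$$IN^2\ge\sum_{b<b'}a_ba_{b'}\ge\tfrac12(A^2-2wA).$$

Hence $A\le2w+N\sqrt{2I}$, and

$$\sum_bp_bn_b\le2wA\le8w^2+IN^2.$$

Add the bounds for the two partitions. ∎
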